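# On the Role of Symmetry in Double Descent: A Study of Trained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Double descent in least squares is closely tied to the smallest non-zero eigenvalue of the feature covariance, which dips when the number of features $d$ approaches the sample size $n$. Kuzborskij et al. (2021) observed that the hidden activations of a neural network show the same dip, and that it survives training. The usual random matrix arguments do not explain this, because training makes the neurons dependent.

We show that the dip is forced by the symmetry between neurons. For every training procedure that respects this symmetry and is Lipschitz in its Gaussian initialization, the smallest eigenvalue near the threshold is $O((|d-n|+1)^2/n^2)$, the same order as for a Gaussian matrix. The proof is topological and uses no independence between the trained features. We verify the hypotheses for deep networks with all layers trained, and for shallow networks trained to zero loss. For shallow networks in the feature-learning scaling we prove a lower bound that matches up to one logarithm. Finally, the dip produces a divergent risk peak for a readout fitted to new noisy labels, while the risk of the trained network itself can stay bounded.

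## 1 Introduction

The test error of many learning methods peaks when the model is just large enough to fit the data, and then falls as the model grows (Belkin et al., 2019). For least squares with $n$ examples and $d$ features, Kuzborskij et al. (2021) related this *double descent* (DD) to optimization. They bounded the excess risk of gradient descent (GD) in terms of $\hat\lambda^+_{\min}$, the smallest non-zero eigenvalue of the sample covariance. For independent Gaussian features and $d$ comparable to $n$, this eigenvalue is of order

$$\Big(\frac{|d-n|+1}{n}\Big)^2. \tag{1}$$

It falls from order one to order $n^{-2}$ at the interpolation threshold, and then recovers.

The same authors measured $\hat\lambda^+_{\min}$ for the last hidden layer of neural networks. They found a dip at width $d=n$, and noted with surprise that training the hidden weights did not remove it. They conjectured that this eigenvalue is what links model size to DD in neural networks.

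Two things make the observation hard to explain. After training, each neuron depends on all the examples and all the other neurons, so the feature matrix has neither independent rows nor independent columns. Perturbation from the initial matrix also fails. At the threshold the least singular value is of order $n^{-1/2}$, while training can move the matrix by order $n$ in Frobenius norm.

Our explanation rests on a property that training preserves: exchanging the initial weights of two neurons exchanges their trained features. When $d=n$, this reverses the sign of the determinant, so every path between the two initializations passes through a singular feature matrix. There are about $d/2$ disjoint pairs of neurons. If training is Lipschitz in its initialization, the least singular value has sensitivity $O(d^{-1/2})$ to a typical pair. Since moving that pair can bring it to zero, it must already be $O(d^{-1/2})$. For $d\ne n$, a Stiefel–Whitney class replaces the sign of the determinant and gives the whole profile (1).

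**Our contributions:** Section 3 proves the upper bound (1) for any architecture and any symmetric, Lipschitz training procedure (Theorem 1). It also gives a companion bound for the trace of the inverse covariance (Theorem 2). Sections 3.1 and 3.2 verify the hypotheses for GD. Section 3.3 shows that (1) is the true order after feature learning, up to a factor $\log n$. Section 4 studies the consequences for the risk.

**Notation:** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product is $\odot$ and the pseudoinverse is $\dagger$. The matrix $\Phi\in\mathbb R^{n\times d}$ holds the activations of the $d$ units of the last hidden layer on the $n$ training inputs. Its singular values are $s_1\ge\dots\ge s_{n\wedge d}=s_{\min}$. We set

$$\hat\lambda=s_{\min}(\Phi)^2/n,\qquad k=|d-n|+1 .$$

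Thus $\hat\lambda$ is the smallest non-zero eigenvalue of $\Phi^\top\Phi/n$ if $\Phi$ has full rank, and is zero otherwise. **Throughout, we assume $k\le d/4$**, so $3d/4<n<5d/4$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\kappa,\tau,L$ of the statement at hand.

## 2 Related Work

For matrices with independent entries, the proportional limit of the smallest eigenvalue is due to Bai and Yin (1993). The finite-sample lower bound of order (1) was proved by Rudelson and Vershynin (2009). Upper bounds were proved by Rudelson and Vershynin (2008) for square matrices and by Wei (2017) for rectangular ones. With less independence, Gregoratti and Maran (2020) give a qualitative small-ball result for square matrices with i.i.d. rows, and Adamczak et al. (2016) give polynomial lower bounds for exchangeable entries.

Mourtada (2022) and Holzmüller (2021) proved distribution-free lower bounds of order $n/k$ on the variance of least squares; see also Ghosh and Belkin (2023). These require a feature map chosen independently of the sample. Theorem 2 gives this order for features trained on the sample.

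For neural networks, Fan and Wang (2020) computed the limiting feature spectrum at initialization. Ba et al. (2022) and Moniri et al. (2024) described the effect of one large gradient step. Closest to our question, Wang et al. (2023) showed that GD leaves the limiting spectrum of a sufficiently wide shallow network unchanged in the kernel scaling. These results concern the bulk and the outliers, and do not resolve an eigenvalue of size $n^{-2}$. We know of no earlier result identifying the order of the smallest eigenvalue of trained features at the threshold.

Several ingredients of our proofs are classical:

- Exchanging two points to force a determinant to vanish is the argument of Mairhuber (1956) and Curtis (1959). Its extension through Stiefel–Whitney classes underlies the theory of regular embeddings (Cohen and Handel, 1978; Blagojević et al., 2016).
- The Gaussian rotation in Appendix B is due to Maurey and Pisier (Pisier, 1986).
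- Testing the inverse of a matrix on a random vector, as in Lemma 4, follows Sankar et al. (2006).
- The convergence and stability estimates in Appendix C.2 follow the approaches of Oymak and Soltanolkotabi (2019) and Richards and Kuzborskij (2021).

The topological works show that *some* configuration is singular. Our main step turns this into a sharp estimate at a *typical* configuration.

## 3 Smallest Eigenvalue of Trained Features

Let $\theta_j\in\mathbb R^q$ collect the random initial weights attached to unit $j$ of the last hidden layer, and let $\Theta=(\theta_1,\dots,\theta_d)$. We condition on everything else, including the data and the initial weights of the other layers. The trained feature matrix is then a function $\Phi=F(\Theta)$. The first condition below adapts the admissibility of Kuzborskij et al. (2021) to this function.

**Definition 1.** Let $\Omega\subseteq\mathbb R^{q\times d}$ be measurable. A map $F:\Omega\to\mathbb R^{n\times d}$ is *$\Delta$-admissible* if

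$$|F(\Theta)-F(\Theta')|\le\Delta|\Theta-\Theta'|\qquad\text{for all }\Theta,\Theta'\in\Omega .$$

It is *symmetric* if there are $p\ge d/2-1$ disjoint pairs of indices with the following property. For each pair, exchanging the two columns of $\Theta$ preserves $\Omega$, exchanges the same two columns of $F(\Theta)$, and leaves the other columns unchanged.

Any algorithm that treats the units of a fully connected layer alike is symmetric. Our main result needs nothing further about the architecture, the loss or the data.

**Theorem 1 (Persistence of the dip).** *Let $\Theta$ have independent $\mathcal N(0,\nu^2)$ entries, and let $F$ be symmetric and $\Delta$-admissible on $\Omega$. For every $x\ge0$, with probability at least $\mathbb P(\Omega)-e^{-x}$, we have $\Theta\in\Omega$ and*

$$\hat\lambda\le 8\pi\,\Delta^2\nu^2\,\frac{(|d-n|+1+x)^2}{nd}.$$

The proof is in Appendix B. For each pair we rotate the difference of the two weight vectors along a random circle. On the torus generated by any $k$ pairs, the feature matrix must lose rank somewhere. We then minimize $s_{\min}$ over one circle at a time. Minimization preserves the Lipschitz constant in the remaining variables, so each of the $k$ steps costs only $O(\Delta\nu/\sqrt d)$.

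Truncated normal and uniform initializations are also covered, because they are entrywise Lipschitz images of a Gaussian.

The bound is sharp up to a constant factor. Take $q=n$ and $\nu=1$, and let $F(\Theta)$ be the Frobenius projection of $\Delta\Theta$ onto the convex set $\{\|\Phi\|\le\sqrt n\}$. This map is symmetric and $\Delta$-admissible. It clips the singular values, so Lemma 4 below gives $\hat\lambda\ge\min\{1,c\Delta^2k^2/n^2\}$ with probability at least $1/2$. Thus a symmetric procedure needs sensitivity $\Delta\nu$ of order $n/k$ to whiten its features, and this order suffices.

The variance of least squares involves all the small eigenvalues, and the next theorem controls them together.

**Theorem 2 (Inverse trace).** *Under the assumptions of Theorem 1, for every $\delta\in(0,1)$, with probability at least $\mathbb P(\Omega)-\delta$, we have $\Theta\in\Omega$ and*

$$\sum_{i=1}^{n\wedge d}s_i(\Phi)^{-2}\ge\frac{\delta}{4\Delta^2\nu^2}\cdot\frac{d}{|d-n|+1},$$

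*with the convention $0^{-2}=\infty$.*

The proof is also in Appendix B. Each maximal minor of $\Phi$ is odd in at least $d/4$ independent directions, and this forces it to have a large gradient. The same mechanism gives the kinetic energy bound for antisymmetric wave functions.

We now show that GD is admissible with a constant that does not grow with $n$ or $d$. The inputs are the rows of a deterministic matrix $X\in\mathbb R^{n\times d_0}$, and the activation $\varphi$ acts entrywise. The network outputs form $f\in\mathbb R^n$, and the objective is $\mathcal L=\sum_i\ell_i(f_i)$. The labels are absorbed into the functions $\ell_i$. All trained weights start as independent $\mathcal N(0,1)$ variables. Since $\mathcal L$ is a sum, a step size $\eta$ corresponds to $n\eta$ on the mean loss.

### 3.1 Deep Networks with All Layers Trained

Consider $L$ hidden layers of width $d$:

$$\Phi_1=\varphi(XW_1),\qquad \Phi_l=\varphi(\Phi_{l-1}W_l/\sqrt d),\qquad f=\Phi_La/\sqrt d .$$

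We run $T$ steps of GD with step size $\eta$ on all of $W_1,\dots,W_L,a$, and take $\Phi=\Phi_L$.

**Theorem 3.** *Let $\|X\|\le\kappa$. Let $\varphi\in C^2$ be odd, with $|\varphi'|,|\varphi''|\le\kappa$. Let $\ell_i\in C^2$ be non-negative, with $\ell_i(0),|\ell_i'|,|\ell_i''|\le\kappa$. If $\eta\le c$ and $\eta T\le\tau$, then for every $x\ge0$, with probability at least $1-e^{-x}-Ce^{-d}$,*

$$\hat\lambda\le C(k+x)^2/n^2 .$$

The proof is in Appendix C.1. The theorem covers tanh networks with logistic loss and arbitrary binary labels. The condition on $X$ holds with high probability for independent $\mathcal N(0,I/d_0)$ inputs when $n/d_0$ is bounded.

### 3.2 Shallow Networks Trained to Zero Loss

For one hidden layer we can remove the bound on the training time. From here on, $\Phi=\varphi(XW_T)$ and the output weights $a\in\{\pm1\}^d$ are fixed.

**Assumption A.** The spectrum of $XX^\top$ lies in $[\kappa^{-1},\kappa]$. The activation is $C^4$, with $|\varphi(0)|\le\kappa$ and $\varphi'\ge\kappa^{-1}$, and its first four derivatives are bounded by $\kappa$ in absolute value.

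Gaussian inputs with $d_0\ge2n$ satisfy the first condition with high probability. The smoothed leaky ReLU $z/10+\log(1+e^z)$ satisfies the second.

**Theorem 4.** *Let Assumption A hold, and let $|\sum_ja_j|\le\kappa\sqrt d$ and $|y_i|\le\kappa$. Train $f_W(\mathbf x)=a^\top\varphi(W^\top\mathbf x)/\sqrt d$ by GD with $\ell_i(u)=(u-y_i)^2/2$ and $0<\eta\le c$. There is an event $\Omega$ of probability at least $1-e^{-d}$ on which the iterates converge geometrically to a point $W_\infty$ of zero loss. Moreover, for each $T\in\{0,1,\dots,\infty\}$:*

1. *For every $x\ge0$, we have $\hat\lambda\le C(k+x)^2/n^2$ with probability at least $1-e^{-x}-e^{-d}$.*
2. *For an independent test input $\mathbf x\sim\mathcal N(0,I/d_0)$, we have $\mathbb E[\mathbf 1_\Omega\, f_{W_T}(\mathbf x)^2]\le C$.*

The proof is in Appendix C.2. Two trajectories separate at a rate proportional to their residuals. The residuals are summable, so one admissibility constant works for all $T$.

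### 3.3 Two-Sided Bounds under Feature Learning

We next consider the mean-field scaling, with a large step size:

$$f=\varphi(XW)a/d,\qquad W_{t+1}=W_t-\eta d\,\nabla\mathcal L(W_t). \tag{2}$$

Under Assumption A, one step moves $\Phi$ by at least $\kappa^{-3}\eta\sqrt d\,\big(\sum_i\ell_i'(f_i)^2\big)^{1/2}$ in Frobenius norm. When $\eta$ and the loss derivatives are of order one, this is a constant fraction of the initial norm of $\Phi$.

**Theorem 5 (The profile after feature learning).** *Let Assumption A hold, and let each $\ell_i\in C^4$ have its first four derivatives bounded by $\kappa$ in absolute value. Run (2) with $\eta\le c$ and $\eta T\le\tau$. Then $\Phi$ has full rank almost surely, and for all $x\ge0$ and $\epsilon>0$,*

$$\mathbb P\Big(\hat\lambda>C\frac{(k+x)^2}{n^2}\Big)\le e^{-x},\qquad \mathbb P\Big(\hat\lambda\le\frac{\epsilon^2k^2}{n^2\log n}\Big)\le(C\epsilon)^k+\frac1n .$$

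The proof is in Appendix D. The first inequality follows from Theorem 1. It uses neither of the lower bounds in Assumption A, so it also holds for tanh and for $d_0<n$.

For the second inequality we follow the joint density of all $nd$ features through training. At a typical point, its logarithm is touched from below by a paraboloid of curvature $O(\log n)$. This prevents the features from concentrating near the singular matrices.

## 4 Excess risk as a function of width

The results above bear on the conjecture of Kuzborskij et al. (2021) in three ways.

First, consider optimizing a readout on the trained features, with $T'$ steps of size $\alpha$. The optimization term in their excess risk bound contains the factor $(1-\alpha\hat\lambda^+_{\min})^{2T'}$. In the setting of Theorem 5, this factor typically stays above $1/2$ until $\alpha T'$ is of order $n^2/k^2$. It becomes small once $\alpha T'$ is a large multiple of $n^2\log n/k^2$. The optimization peak therefore survives feature learning.

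Second, consider fitting that readout to new labels at the same inputs. Suppose their noise $\varepsilon$ is independent of the network, with mean zero and covariance $\sigma^2I$. GD from zero converges to the minimum-norm least squares solution. Its expected excess risk over the regression function is a squared bias plus the variance

$$\mathcal V=\mathbb E_{\mathbf x,\varepsilon}\big(\varphi(W_T^\top\mathbf x)^\top\Phi^\dagger\varepsilon\big)^2 .$$

**Corollary 1 (A peak on trained features).** *In the setting of Theorem 5, let $d_0\ge4n$ and $\mathbf x\sim\mathcal N(0,I/d_0)$. For every $\delta\in(0,1)$, with probability at least $1-\delta-C/n$,*

$$c\,\delta\,\sigma^2\,\frac nk\ \le\ \mathcal V\ \le\ \frac{C\sigma^2}{\delta^2}\cdot\frac{n^2\log n}{k^2}.$$

The proof is in Appendix E. The variance is at least of order $n$ at the threshold. It is $O(\log n)$ on both sides of the threshold once $k$ is proportional to $n$.

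Third, the dip need not produce a divergent peak for the trained network itself. In Theorem 4 with $d=n$, we have $\hat\lambda=O(n^{-2})$ with high probability at any given time. Yet GD reaches zero loss at a rate independent of $n$, and by part 2 its test risk is bounded in probability for bounded labels. So the smallest feature eigenvalue alone determines neither the training speed nor the risk of a network whose hidden weights move. This does not exclude a bump of bounded height, such as the small one in the experiments of Kuzborskij et al.

## 5 Conclusion and Future Work

The dip of the smallest feature eigenvalue follows from neuron symmetry and stability with respect to initialization. These two properties give the Gaussian upper bound at every width near the threshold. For shallow networks that learn features, this order is exact up to a logarithm.

Several cases remain open. We have not removed the logarithm in Theorem 5, and its lower bound requires linearly independent inputs and fixed output weights. The constants in Theorems 3 and 5 grow with the training time. Our admissibility proofs need a smooth activation and bounded $\|X\|$, so they do not cover ReLU networks or raw image data. Extending Theorem 1 to discontinuous training maps would be a natural step towards those settings.

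## A Standard Facts

**Extension.** By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Gaussian inequalities.** Let $\xi$ be a standard Gaussian vector and let $g$ be $\Lambda$-Lipschitz. Then $\operatorname{Var}g(\xi)\le\mathbb E|\nabla g(\xi)|^2$ (Poincaré), and $\mathbb P(g(\xi)>\mathbb Eg(\xi)+t)\le e^{-t^2/(2\Lambda^2)}$.

A standard Gaussian $M\times N$ matrix with $M\ge N$ has all its singular values in $[\sqrt M-\sqrt N-t,\ \sqrt M+\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**Stiefel–Whitney classes** (Milnor and Stasheff, 1974). A real vector bundle $E$ has a total class $w(E)=1+w_1(E)+\cdots$ in mod 2 cohomology. It satisfies $w(E\oplus E')=w(E)w(E')$. It equals $1$ for trivial bundles, and $w_i(E)=0$ for $i>\operatorname{rank}E$.

The mod 2 cohomology ring of the $k$-torus is $\mathbb F_2[z_1,\dots,z_k]/(z_1^2,\dots,z_k^2)$. The Möbius bundle pulled back from the $j$th circle has class $1+z_j$.

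## B Symmetric Admissible Maps

### B.1 A normal form

Rescale so that $\Theta$ is standard Gaussian and $F$ has Lipschitz constant $\Lambda=\Delta\nu$. We may assume $\Lambda>0$.

Let $\tilde F$ be a Kirszbraun extension of $F$. Average $\tilde F(\Theta P)P^{-1}$ over the $2^p$ permutation matrices $P$ generated by the pair exchanges. The result is symmetric and $\Lambda$-Lipschitz on the whole space, and agrees with $F$ on $\Omega$. It therefore suffices to prove Theorems 1 and 2 when $\Omega$ is the whole space.

For the $j$th pair $\{\alpha,\beta\}$, put $\xi_j=(\theta_\alpha-\theta_\beta)/\sqrt2$. Let $\xi_0$ collect the normalized sums and the unpaired columns. Then $\xi=(\xi_0,\dots,\xi_p)$ is standard Gaussian. Apply the same orthogonal change of basis to the columns of $F$, listing the differences first. Singular values and the Lipschitz constant are unchanged, and symmetry becomes the following property, for $1\le j\le p$:

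$$\text{negating }\xi_j\text{ negates column }j\text{ of }F(\xi)\text{ and changes nothing else.} \tag{3}$$

### B.2 Proof of Theorem 1

Let $D_j$ be the $d\times d$ diagonal matrix that negates coordinate $j$.

**Lemma 1.** *Let $A:\mathbb R^k\to\mathbb R^{n\times d}$ be continuous, with $A(t+\pi e_j)=A(t)D_j$ for $j=1,\dots,k$. Then $s_{\min}(A(t))=0$ for some $t$.*

*Proof.* Over the torus $\mathbb R^k/\pi\mathbb Z^k$, let $E$ be the quotient of $\mathbb R^k\times\mathbb R^d$ by the relations $(t,v)\sim(t+\pi e_j,D_jv)$. It is the sum of $k$ Möbius bundles, one for each circle, and a trivial bundle. Hence

$$w(E)=\prod_{j=1}^k(1+z_j),\qquad w_k(E)=z_1\cdots z_k\ne0,\qquad w(E)^2=1 .$$

Since $A(t+\pi e_j)D_jv=A(t)v$, the matrices $A(t)$ define a bundle map from $E$ to the trivial bundle of rank $n$. Suppose that $A(t)$ has full rank for every $t$.

If $d\ge n$, this map is onto. Then $E$ is the sum of a trivial bundle and the kernel, which has rank $k-1$. This gives $w_k(E)=0$, a contradiction.

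If $d<n$, the map is injective. Then $E\oplus Q$ is trivial for some bundle $Q$ of rank $k-1$. This gives $w(Q)=w(E)^{-1}=w(E)$, so $w_k(Q)\ne0$, again a contradiction. ∎

Let $\xi_1',\dots,\xi_p'$ be independent copies of $\xi_1,\dots,\xi_p$. For $t\in\mathbb R^p$, let $\xi(t)$ have blocks $\xi_0$ and $\xi_j\cos t_j+\xi_j'\sin t_j$. For $S\subseteq\{1,\dots,p\}$, define

$$\rho_S=\min\big\{s_{\min}(F(\xi(t))):\ t_j=0\text{ for all }j\notin S\big\}.$$

Then $\rho_\emptyset=s_{\min}(\Phi)$. By (3) and Lemma 1, $\rho_S=0$ whenever $|S|=k$. Since $0\le\rho_S\le\rho_\emptyset$ and $\rho_\emptyset$ is Lipschitz in $\xi$, every $\rho_S$ has all exponential moments.

Fix $S$ with $|S|<k$. Below, $j\notin S$ ranges over $\{1,\dots,p\}\setminus S$. The variable $\rho_S$ does not depend on $\xi_j'$ for $j\notin S$. As a function of $(\xi_j)_{j\notin S}$, it is a minimum of $\Lambda$-Lipschitz functions. Writing $\nabla_j$ for the gradient in $\xi_j$, we get almost surely

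$$\sum_{j\notin S}|\nabla_j\rho_S|^2\le\Lambda^2. \tag{4}$$

Fix $j\notin S$ and $\mu>0$. Let $g(s)$ be the value of $e^{\mu\rho_S}$ when $\xi_j$ is replaced by $\xi_j\cos s+\xi_j'\sin s$. This function is Lipschitz in $s$, and it has period $\pi$ by (3). Its minimum is $e^{\mu\rho_{S\cup\{j\}}}$. Over one period it goes from $g(0)$ to its minimum and back, so

$$e^{\mu\rho_S}-e^{\mu\rho_{S\cup\{j\}}}\le\frac12\int_0^\pi|g'(s)|\,ds .$$

For each fixed $s$, the rotated vector and its derivative in $s$ are independent standard Gaussians. The chain rule applies almost surely, and gives

$$\mathbb E|g'(s)|=\mu\sqrt{2/\pi}\;\mathbb E\big[e^{\mu\rho_S}|\nabla_j\rho_S|\big].$$

There are at least $p-k+1\ge d/4$ choices of $j$. By (4), the average of $|\nabla_j\rho_S|$ over them is at most $2\Lambda/\sqrt d$. By Fubini's theorem, some deterministic $j\notin S$ therefore satisfies

$$\mathbb Ee^{\mu\rho_S}-\mathbb Ee^{\mu\rho_{S\cup\{j\}}}\le\mu\Lambda\sqrt{2\pi/d}\;\mathbb Ee^{\mu\rho_S}.$$

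Choose $\mu^{-1}=2\Lambda\sqrt{2\pi/d}$. Then $\mathbb Ee^{\mu\rho_S}\le2\,\mathbb Ee^{\mu\rho_{S\cup\{j\}}}$. Starting from $S=\emptyset$ and applying this $k$ times gives

$$\mathbb Ee^{\mu s_{\min}(\Phi)}\le2^k .$$

By Markov's inequality, $s_{\min}(\Phi)\le(k+x)/\mu$ with probability at least $1-e^{-x}$. Squaring and dividing by $n$ proves the theorem. ∎

### B.3 Proof of Theorem 2

Let $N=n\wedge d$. For a full-rank matrix $A\in\mathbb R^{N\times(N+k-1)}$, put $h(A)=(\sum_is_i(A)^{-2})^{-1/2}$. Let $\omega(A)$ be the vector of its $N\times N$ minors divided by $\sqrt{\det AA^\top}$. By Cauchy–Binet, $|\omega|=1$. Define $\Xi=h\omega$, and set $h=0$ and $\Xi=0$ on rank-deficient matrices. Since $h\le s_{\min}$, the map $\Xi$ is continuous.

We bound the Frobenius norm of $D\Xi$ at a full-rank point. Orthogonal changes of basis on either side of $A$ act orthogonally on $\omega$. So we may take $A=[\operatorname{diag}(s_1,\dots,s_N),\,0]$.

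- Varying an entry of the left block leaves $\omega$ fixed. The derivative of $h$ is $(h/s_i)^3$ for entry $(i,i)$, and is zero for all other entries of $A$.
- Varying one of the $k-1$ entries in row $i$ of the right block moves $\omega$ at speed $1/s_i$.

Since $\sum_i(h/s_i)^2=1$, we obtain

$$|D\Xi|^2=\sum_i(h/s_i)^6+(k-1)\sum_i(h/s_i)^2\le k .$$

A segment with full-rank endpoints contains only finitely many rank-deficient matrices. Together with continuity, this shows that $\Xi$ is globally Lipschitz.

Let $g=\Xi(F)$ if $d\ge n$, and $g=\Xi(F^\top)$ otherwise. Then $g$ is Lipschitz, and $|Dg|^2\le k\Lambda^2$ almost everywhere. This follows from the chain rule where $F$ has full rank. On the zero set of $g$, the derivative vanishes almost everywhere.

A maximal minor omits at most $k-1$ columns of $F$. By (3), each coordinate $g_I$ is therefore odd in at least $p-k+1\ge d/4$ of the blocks $\xi_j$. For each such block, the conditional Poincaré inequality gives $\mathbb Eg_I^2\le\mathbb E|\nabla_jg_I|^2$. Summing over these blocks and over $I$,

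$$\frac d4\,\mathbb Eh^2=\frac d4\,\mathbb E|g|^2\le\mathbb E|Dg|^2\le k\Lambda^2 .$$

Markov's inequality for $h^2$ completes the proof. ∎

## C Admissibility of Gradient Descent

### C.1 Proof of Theorem 3

Put $\Phi_0=\sqrt d\,X$, $W_{L+1}=a$ and $Z_l=\Phi_{l-1}W_l/\sqrt d$, so that $f=Z_{L+1}$. Write $\mathbf w$ for the vector of all weights. Let $\mathcal R(R)$ be the set of weights for which

$$\|\Phi_l\|\le R\sqrt d\quad\text{and}\quad\|W_{l+1}\|\le R\sqrt d\qquad(1\le l\le L).$$

**Initialization.** Condition on $\Phi_{l-1}$, and suppose $\|\Phi_{l-1}\|\le R\sqrt d$. For unit vectors $u,v$, the quantity $u^\top\Phi_lv$ is an odd, $\kappa R$-Lipschitz function of $W_l$, so it has mean zero. Apply Gaussian concentration on $1/4$-nets of the two spheres, which contain at most $9^{n+d}$ pairs. This gives $\|\Phi_l\|\le CR\sqrt d$ with probability at least $1-e^{-d}$. Appendix A bounds the weight matrices. By induction, there is a constant $R_0$ with $\mathbb P(\mathbf w_0\in\mathcal R(R_0))\ge1-Ce^{-d}$.

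**Smoothness.** Let $\mathcal B(r)$ be the set of weights within distance $r\sqrt d$ of $\mathcal R(R_0)$. Constants $C_r$ may also depend on $r$. For two weight vectors $\mathbf w,\mathbf w'$,

$$\sqrt d\,(Z_l-Z_l')=(\Phi_{l-1}-\Phi_{l-1}')W_l+\Phi_{l-1}'(W_l-W_l'), \tag{5}$$

where the first term vanishes for $l=1$.

Take $\mathbf w'\in\mathcal R(R_0)$ and $|\mathbf w-\mathbf w'|\le r\sqrt d$. Induction on $l$ gives $|Z_l-Z_l'|\le C_r\sqrt d$, so $\mathcal B(r)\subseteq\mathcal R(C_r)$. Applying (5) to any two points of $\mathcal B(r)$ now shows that every $Z_l$ and $\Phi_l$ is $C_r$-Lipschitz there. This holds for every $r$, so $|\nabla\mathcal L|\le C_r\sqrt d$ on $\mathcal B(r)$.

Let dots denote derivatives along a unit-speed line through a point of $\mathcal B(r)$. We have $|\dot Z_l|\le C_r$, and

$$\sqrt d\,\ddot Z_l=\ddot\Phi_{l-1}W_l+2\dot\Phi_{l-1}\dot W_l,\qquad \ddot\Phi_l=\varphi''(Z_l)\odot\dot Z_l\odot\dot Z_l+\varphi'(Z_l)\odot\ddot Z_l .$$

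Let $[A]$ be the sum of the Euclidean norms of the rows of $A$. It satisfies

$$[AW]\le[A]\,\|W\|,\qquad [A]\le\sqrt n\,|A|,\qquad [A\odot A]\le|A|^2 .$$

Starting from $\ddot Z_1=0$, induction gives $[\ddot Z_l]\le C_r$. Therefore

$$|\ddot{\mathcal L}|\le\kappa|\dot f|^2+\kappa[\ddot f]\le C_r .$$

It follows that $\nabla\mathcal L$ is Lipschitz on $\mathcal B(r)$, with a constant $H_r$ independent of $n$ and $d$. For points at distance at most $\sqrt d$, use the Hessian bound on $\mathcal B(r+1)$. For other pairs, use the bound on $|\nabla\mathcal L|$.

**Trajectories.** On $\mathcal R(R_0)$ we have $|f|\le R_0^2\sqrt d$, so $\mathcal L\le C_0d$ for a constant $C_0$. Set $r=\sqrt{2\tau C_0}$. Take $\eta\le1/H_{r+1}$ small enough that every step from $\mathcal B(r)$ has length at most $\sqrt d$.

Suppose $\mathbf w_0\in\mathcal R(R_0)$ and $\mathbf w_0,\dots,\mathbf w_{t-1}\in\mathcal B(r)$, with $t\le T$. Each of the first $t$ steps stays in $\mathcal B(r+1)$, so smoothness gives

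$$|\mathbf w_{s+1}-\mathbf w_s|^2\le2\eta\big(\mathcal L(\mathbf w_s)-\mathcal L(\mathbf w_{s+1})\big)\qquad(s<t).$$

By Cauchy–Schwarz and $\mathcal L\ge0$, we get $|\mathbf w_t-\mathbf w_0|^2\le2\eta tC_0d\le r^2d$. All iterates thus stay in $\mathcal B(r)$. Consequently $\mathbf w_0\mapsto\Phi_L(\mathbf w_T)$ is $C_re^{H_r\tau}$-Lipschitz on $\mathcal R(R_0)$.

Finally, condition on the initial values of $W_1,\dots,W_{L-1}$. Let $\theta_j$ consist of the initial values of $a_j$ and of column $j$ of $W_L$. Permuting the last-layer units is an orthogonal map that preserves $\mathcal L$ and $\mathcal R(R_0)$, so it commutes with GD. Apply Theorem 1 with $\Omega$ the corresponding section of $\mathcal R(R_0)$, and average over the conditioning. ∎

### C.2 Proof of Theorem 4

Let $r_t=f(W_t)-y$. For a fixed input $\mathbf x$, the initial activations are i.i.d. across units, with second moment at most $2\kappa^2(1+|\mathbf x|^2)$. Since $|\sum_ja_j|\le\kappa\sqrt d$,

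$$\mathbb E_{W_0}f_{W_0}(\mathbf x)^2\le C(1+|\mathbf x|^2). \tag{6}$$

The Jacobian $J(W)$ of $W\mapsto f\in\mathbb R^n$ satisfies

$$J^\top v=X^\top\big(va^\top\odot\varphi'(XW)\big)/\sqrt d .$$

Assumption A then gives

$$\kappa^{-3}I\preceq JJ^\top\preceq\kappa^3I,\qquad\|J(W)-J(W')\|\le\kappa^2|W-W'|/\sqrt d. \tag{7}$$

By (6), (7) and Gaussian concentration, the event $\Omega=\{|r_0|\le R\sqrt d\}$ has probability at least $1-e^{-d}$ for a suitable constant $R$.

Integrating the Jacobian along one GD step and using (7), we get

$$|r_{t+1}|\le\big(1-\eta\kappa^{-3}+C\eta^2|r_t|/\sqrt d\big)|r_t| .$$

On $\Omega$, for small $\eta$, induction gives $|r_t|\le(1-\eta\kappa^{-3}/2)^tR\sqrt d$. The iterates therefore converge geometrically to a point of zero loss, and

$$\eta\sum_{t\ge0}|r_t|\le C\sqrt d,\qquad\sup_T|W_T-W_0|\le C\sqrt d. \tag{8}$$

Now take two trajectories starting in $\Omega$. Put $B_t=W_t-W_t'$, and let $\bar J$ be the average Jacobian on the segment joining $W_t$ and $W_t'$. Then $r_t-r_t'=\bar JB_t$, so

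$$B_{t+1}=(I-\eta\bar J^\top\bar J)B_t-\eta(J(W_t)-\bar J)^\top r_t+\eta(J(W_t')-\bar J)^\top r_t' .$$

For $\eta\le\kappa^{-3}$ the first operator has norm at most one. Hence

$$|B_{t+1}|\le\big(1+C\eta(|r_t|+|r_t'|)/\sqrt d\big)|B_t| .$$

By (8), $|B_T|\le C|B_0|$ for all $T\le\infty$. Thus $W_0\mapsto\Phi$ is $C$-admissible on $\Omega$.

There are at least $d/2-1$ disjoint pairs of units with equal output weights. Exchanging such a pair preserves $\Omega$ and commutes with GD. Theorem 1 now gives part 1.

For part 2, note that $|f_{W_T}(\mathbf x)-f_{W_0}(\mathbf x)|\le\kappa|(W_T-W_0)^\top\mathbf x|$. On $\Omega$, by (8), the mean square of this difference over $\mathbf x$ is at most $Cd/d_0$. Assumption A forces $d_0\ge n$, so this is at most $C$. Combining with (6) finishes the proof. ∎

## D Two-Sided Bounds: Proof of Theorem 5

### D.1 Training as a sequence of diffeomorphisms

Put $G=XX^\top$, $Z_t=XW_t$ for $t\le T$, and $Z_{T+1}=\Phi=\varphi(Z_T)$. Then $Z_{t+1}=\Psi_t(Z_t)$, where

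$$\Psi_t(Z)=Z+\eta_tR_t\nabla U_t(Z).$$

For $t<T$ we take $\eta_t=\eta$, $R_t=-G$ and

$$U_t(Z)=d\sum_i\ell_i\Big(\frac1d\sum_ja_j\varphi(Z_{ij})\Big).$$

For $t=T$ we take $\eta_T=1$, $R_T=I$ and $U_T(Z)=\sum_{i,j}\int_0^{Z_{ij}}(\varphi(s)-s)\,ds$. In all cases $\eta_t\le1$ and $\|R_t\|\le\kappa$, and $\sum_t\eta_t\le\tau+1$.

Let Greek letters index the $nd$ entries of $Z$. We claim that for $r=2,3,4$, uniformly in $Z$ and $\alpha$,

$$\sum_{\beta_2,\dots,\beta_r}|\partial_\alpha\partial_{\beta_2}\cdots\partial_{\beta_r}U_t(Z)|\le C. \tag{9}$$

For $t=T$ there is at most one non-zero term. For $t<T$, derivatives involving two different rows vanish. By the chain rule, a derivative involving $m$ distinct entries of one row is at most $Cd^{1-m}$ in absolute value. The sum contains at most $Cd^{m-1}$ such terms, which proves (9).

Regard $\mathcal T[A]=D^3U_t[A,\cdot,\cdot]$ and $\mathcal Q[A]=D^4U_t[A,A,\cdot,\cdot]$ as symmetric $nd\times nd$ matrices. Write $\|\cdot\|_*$ for the nuclear norm. Then

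$$\|\nabla^2U_t\|\le C,\quad\|\mathcal T[A]\|\le C\|A\|_\infty,\quad|\mathcal T[A]|\le C|A|,\quad\|\mathcal Q[A]\|_*\le C|A|^2. \tag{10}$$

The first two bounds follow from (9) by bounding absolute row sums. For the third, write $U_{\alpha\beta\gamma}$ for the third derivatives. Cauchy–Schwarz and (9) give

$$\sum_{\beta,\gamma}\Big(\sum_\alpha A_\alpha U_{\alpha\beta\gamma}\Big)^2\le C\sum_{\alpha,\beta,\gamma}A_\alpha^2|U_{\alpha\beta\gamma}|\le C|A|^2 .$$

For the fourth, bound the nuclear norm by the sum of absolute entries. Then use $2|A_\alpha A_\beta|\le A_\alpha^2+A_\beta^2$ and (9).

**Lemma 2.** *For $\eta\le c$, each $\Psi_t$ is a diffeomorphism, and both $\Psi_t$ and its inverse are $e^{C\eta_t}$-Lipschitz. The function $\chi_t=\log\det D\Psi_t$ satisfies $\|\nabla^2\chi_t\|\le C\eta_t$.*

*Proof.* For $t<T$, the map $\Psi_t-\mathrm{Id}$ has Lipschitz constant at most $C\eta\le1/2$. For $t=T$, we have $\kappa^{-1}\le\varphi'\le\kappa$. This proves the first claim, and shows that the determinants are positive.

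Let $M=(D\Psi_t)^{-1}R_t$, where $R_t$ acts by left multiplication. Then $\|M\|\le C$. The second derivative of $\chi_t$ in direction $A$ is

$$\eta_t\operatorname{tr}(M\mathcal Q[A])-\eta_t^2\operatorname{tr}\big((M\mathcal T[A])^2\big).$$

By (10), its absolute value is at most $C\eta_t|A|^2$. ∎

The forward Lipschitz bounds show that $W_0\mapsto\Phi$ is $C$-admissible on the whole space. It is symmetric under exchanges of units with equal output weights. Theorem 1 gives the first inequality of Theorem 5.

### D.2 The density of the trained features

The columns of $Z_0$ are independent $\mathcal N(0,G)$ vectors. By Lemma 2, each $Z_t$ has a positive density $e^{-V_t}$ with $V_t\in C^2$, where

$$V_0(Z)=\tfrac12\langle Z,G^{-1}Z\rangle+\text{const},\qquad V_{t+1}\circ\Psi_t=V_t+\chi_t. \tag{11}$$

In particular, $\Phi$ has full rank almost surely.

For a $C^1$ function $V$, let $K_V(Z)$ be the least $K\in[1,\infty]$ such that

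$$V(Z+A)\le V(Z)+\langle\nabla V(Z),A\rangle+K|A|^2\qquad\text{for all }A. \tag{12}$$

This is a supremum of continuous functions of $Z$, so it is measurable. Write $K_t=K_{V_t}(Z_t)$.

**Lemma 3.** *With probability at least $1-1/n$, we have $K_{T+1}\le C\log n$.*

*Proof.* Clearly $K_0\le\kappa$. Fix $t$ and let $S=\nabla V_{t+1}(Z_{t+1})$. By (11) and Lemma 2, every $Z'$ satisfies

$$V_{t+1}(\Psi_t(Z'))-V_{t+1}(Z_{t+1})\le\langle S,D\Psi_t(Z_t)(Z'-Z_t)\rangle+(K_t+C\eta_t)|Z'-Z_t|^2 .$$

With $S$ held fixed, the function $Z\mapsto\langle S,\Psi_t(Z)\rangle$ has Hessian $\eta_t\mathcal T[R_tS]$. By (10) and Taylor's theorem, the linear term above is at most

$$\langle S,\Psi_t(Z')-Z_{t+1}\rangle+C\eta_t\|R_tS\|_\infty|Z'-Z_t|^2 .$$

Since $\Psi_t$ is onto and its inverse is $e^{C\eta_t}$-Lipschitz, we conclude that

$$K_{t+1}\le e^{C\eta_t}K_t+C_1\eta_t\big(1+\|R_tS\|_\infty\big) \tag{13}$$

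for a constant $C_1$. In particular, every $K_t$ is finite.

We next bound $S$ in terms of $K_{t+1}$. For a deterministic $A$, the function $Z\mapsto e^{-V_{t+1}(Z+A)}$ integrates to one. So (12) gives

$$\mathbb E\exp\big(-\langle S,A\rangle-K_{t+1}|A|^2\big)\le1 .$$

Put $b=1/(2C_1\kappa^2)$. Sum this inequality over the $2nd$ matrices $A=\pm bR_te_ie_j^\top$, each of norm at most $b\kappa$. It follows that

$$\zeta_t=\big(b\|R_tS\|_\infty-b^2\kappa^2K_{t+1}\big)_+\qquad\text{satisfies}\qquad\mathbb Ee^{\zeta_t}\le1+2nd .$$

Substitute $\|R_tS\|_\infty\le\zeta_t/b+b\kappa^2K_{t+1}$ into (13). This gives

$$(1-\eta_t/2)K_{t+1}\le e^{C\eta_t}K_t+C\eta_t(1+\zeta_t).$$

Iterating yields $K_{T+1}\le C(1+\bar\zeta)$, where $\bar\zeta=\sum_t\eta_t\zeta_t/\sum_t\eta_t$. Convexity gives $\mathbb Ee^{\bar\zeta}\le1+2nd$, and Markov's inequality finishes the proof. ∎

### D.3 From the density to the least singular value

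**Lemma 4.** *Let $1\le k\le N$, and let $Y\in\mathbb R^{N\times(N+k-1)}$ have density $e^{-V}$ with $V\in C^1$. There is an absolute constant $C$ such that, for all $B\ge1$ and $\epsilon>0$,*

$$\mathbb P\Big(K_V(Y)\le B,\ \ s_{\min}(Y)\le\frac{\epsilon k}{\sqrt{BN}}\Big)\le(C\epsilon)^k .$$

*Proof.* Fix a unit vector $u\in\mathbb R^N$. Decompose $Y=Y_\perp+uv^\top$, where $v=Y^\top u$ and $Y_\perp=(I-uu^\top)Y$. Almost surely $H=\ker Y_\perp$ has dimension $k$. Let $P_H$ be the orthogonal projection onto $H$.

Condition on $Y_\perp$ and $(I-P_H)v$. At the point corresponding to $Y$, the conditional density of $P_Hv$ is

$$e^{-V(Y)}\Big/\int_He^{-V(Y+ug^\top)}\,dg .$$

If $K_V(Y)\le B$, then (12) bounds the integral from below by $e^{-V(Y)}(\pi/B)^{k/2}$. Here we use that a linear term in the exponent can only increase a Gaussian integral. So the conditional density is at most $(B/\pi)^{k/2}$ at all such points. Integrating over a ball of radius $t$,

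$$\mathbb P\big(K_V(Y)\le B,\ |P_Hv|\le t\big)\le\frac{(Bt^2)^{k/2}}{\Gamma(k/2+1)}\le\Big(\frac{2eBt^2}{k}\Big)^{k/2}. \tag{14}$$

Let $u_*$ be a unit left singular vector for $s_{\min}(Y)$. Since $P_HY_\perp^\top=0$, we have $P_HY^\top u_*=\langle u,u_*\rangle P_Hv$. Therefore

$$|\langle u,u_*\rangle|\,|P_Hv|\le s_{\min}(Y). \tag{15}$$

Now draw $u$ uniformly from the sphere, independently of $Y$. Given $Y$, the variable $\langle u,u_*\rangle^2$ has the law of $\gamma_1^2/\sum_{i\le N}\gamma_i^2$ for independent standard normals $\gamma_i$. With probability at least $\frac12\mathbb P(\gamma_1^2\ge k)\ge c^k$, we have both $\gamma_1^2\ge k$ and $\sum_{i\ge2}\gamma_i^2\le2N$. In that case the ratio is at least $k/(3N)$.

Let $\mathcal E$ be the event in the lemma. Combine (15) with (14) at $t=\epsilon\sqrt{3k/B}$, and average over $u$. This gives $c^k\,\mathbb P(\mathcal E)\le(6e\epsilon^2)^{k/2}$, as required. ∎

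Apply Lemma 4 to $\Phi$ or its transpose, with $N=n\wedge d$ and with $B=C\log n$ from Lemma 3. Since $\hat\lambda=s_{\min}(\Phi)^2/n$, this proves the second inequality of Theorem 5. ∎

## E Proof of Corollary 1

Let $\phi(\mathbf x)=\varphi(W_T^\top\mathbf x)$ and $\Sigma=\mathbb E_{\mathbf x}\phi(\mathbf x)\phi(\mathbf x)^\top$. Then $\mathcal V=\sigma^2\operatorname{tr}(\Sigma(\Phi^\top\Phi)^\dagger)$. Since $\Phi$ has full rank almost surely,

$$\sigma^2\lambda_{\min}(\Sigma)\sum_is_i(\Phi)^{-2}\ \le\ \mathcal V\ \le\ \frac{\sigma^2\operatorname{tr}\Sigma}{n\hat\lambda}. \tag{16}$$

We first bound $\lambda_{\min}(\Sigma)$. Let $D$ be diagonal with entries $D_{jj}=\mathbb E_{\mathbf x}\varphi'((W_T^\top\mathbf x)_j)\ge\kappa^{-1}$. The coordinates of $\sqrt{d_0}\,\mathbf x$ are orthonormal random variables. Bessel's inequality and Gaussian integration by parts give, for all $v\in\mathbb R^d$,

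$$v^\top\Sigma v\ge\big|\mathbb E_{\mathbf x}\nabla_{\mathbf x}(v^\top\phi)\big|^2/d_0=|W_TDv|^2/d_0 .$$

Let $P$ be the orthogonal projection onto $\ker X$. Every column of every gradient lies in the row space of $X$, so $PW_T=PW_0$. In an orthonormal basis of $\ker X$, this is a standard Gaussian $(d_0-n)\times d$ matrix. We have $d_0-n\ge3d_0/4$ and $d\le d_0/3$. Its least singular value is thus at least $\sqrt{d_0}/10$ with probability at least $1-2e^{-cn}$. On this event, $\lambda_{\min}(\Sigma)\ge c$.

Next we bound the trace. Each step of (2) has norm at most $C\eta\sqrt{nd}$. With probability at least $1-e^{-n}$ we therefore have $|W_T|\le C\sqrt{d_0d}$, and so

$$\operatorname{tr}\Sigma\le2\kappa^2\big(d+|W_T|^2/d_0\big)\le Cd .$$

The training map is symmetric and $C$-admissible by Appendix D.1. Apply Theorem 2 with $\delta/2$ in place of $\delta$, and the second inequality of Theorem 5 with $C\epsilon=\delta/2$. Substituting these bounds into (16) proves the corollary. ∎
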